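# A Sharp Bound for Non-Vanishing Conjugate Gradient Parameters in an Inertial Relaxed CQ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hung recently proposed an alternated inertial relaxed CQ algorithm with a conjugate gradient direction for the split feasibility problem. His strong convergence theorem requires the conjugate gradient parameter $\beta_k$ to be at most the square of a vanishing anchoring parameter. We show that $\beta_k$ need not vanish. Consider a consistent problem whose constraint functions have subdifferentials bounded on bounded sets. Suppose that $\beta_k\le b$ and that an explicit measure of relaxation and inertia is at most $\kappa$, where $0<b<1$, $0<\kappa<(3-b)/2$, and either $b\le 1/2$ or $b+\kappa\ge1$. Under standard conditions on the other parameters, the iterates converge strongly to the minimum-norm solution if the step factors $\widetilde\rho_k$ of the direction satisfy
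$$\limsup_{k\to\infty}\widetilde\rho_k<\frac{4(2-\kappa)(1-b)^3}{(1-b+\kappa b)^2}.$$
No boundedness of the iterates is assumed. When $b+\kappa\ge1$, this constant cannot be increased: for every larger step factor, there are admissible values of the other parameters and a problem in $L^2(\mathbb R)$ for which the iterates grow exponentially.

*Key words and phrases:* split feasibility problem; relaxed CQ algorithm; conjugate gradient direction; alternated inertia; strong convergence; sharp parameter bound.

*2020 Mathematics Subject Classification:* 47J25, 65K10, 90C25.

## 1. Introduction

Let $\mathcal F:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let
$$\mathcal C=\{x\in\mathcal H_1\mid g(x)\le0\},\qquad \mathcal Q=\{y\in\mathcal H_2\mid h(y)\le0\},$$
where $g$ and $h$ are continuous convex functions. The *split feasibility problem* of Censor and Elfving [5] asks for a point of
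$$\Omega=\mathcal C\cap\mathcal F^{-1}(\mathcal Q).\tag{1.1}$$

Byrne's CQ algorithm [3] solves this problem using projections onto $\mathcal C$ and $\mathcal Q$. Yang [19] replaced these sets, at the iterate $x^k$, by
$$\begin{aligned}
\mathcal C^k&=\{x\mid g(x^k)+\langle\xi^k,x-x^k\rangle\le0\},&&\xi^k\in\partial g(x^k),\\
\mathcal Q^k&=\{y\mid h(\mathcal Fx^k)+\langle\zeta^k,y-\mathcal Fx^k\rangle\le0\},&&\zeta^k\in\partial h(\mathcal Fx^k).
\end{aligned}\tag{1.2}$$
López et al. [13] introduced a Polyak-type step size, which does not involve $\|\mathcal F\|$, for the function
$$f_k(x)=\tfrac12\|(I-P_{\mathcal Q^k})\mathcal Fx\|^2.$$
Strong convergence is usually obtained by anchoring, that is, by a factor $1-\alpha_k$ with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. The alternated inertia of Mu and Peng [14] was combined with relaxed CQ steps by Shehu and Gibali [18] and, with strong convergence, by Abubakar et al. [1].

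Another modification adds a multiple $\beta_kd^{k-1}$ of the previous direction to the new one. For fixed point constraints, such conjugate gradient directions were studied by Iiduka and Yamada [11] and by Sakurai and Iiduka [17]. Their theorems require $\beta_k\to0$ and $\beta_k\le\alpha_k^2$, respectively, together with a boundedness assumption. Che et al. [6] used a direction of this type for (1.1).

The work closest to ours is that of Hung [9], whose method combines all these devices and is recalled below as Algorithm 3.1. Theorem 3.1 of [9] asserts strong convergence to $P_\Omega(0)$ when $\beta_k\le\alpha_k^2$. Its proof uses two lemmas that assume boundedness of sequences generated by the method. It also uses $\sum\alpha_{2k}=\infty$, which does not follow from $\sum\alpha_k=\infty$.

When $\beta_k\le\alpha_k^2$, the memory term is a perturbation smaller than the anchoring term. Non-vanishing memory has been analysed in other settings: with Wolfe-type line searches for nonexpansive mappings [10], for the heavy-ball method on smooth functions [7], and for capped Polyak steps on smooth functions [15]. Those results do not apply to Algorithm 3.1, which has no line search, changes its half-spaces at every step, and projects after forming the direction.

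This paper determines how much memory the unmodified algorithm tolerates.

- Theorem 3.1 proves strong convergence for arbitrary $\beta_k\in[0,b]$ under the step bound and the restrictions stated in the abstract. It needs no boundedness assumption, and it enlarges the ranges of the anchoring, relaxation and inertial parameters.
- Corollary 3.1 contains the theorem of [9]. For example, under the other conditions of [9], with inertial parameters at most $1$ and $\beta_k\le1/2$, the requirement $\beta_k\le\alpha_k^2$ can be replaced by
$$\limsup\widetilde\rho_k<4(1-\limsup\beta_k)^3.$$
- Theorem 4.1 shows that, for $b+\kappa\ge1$, the step bound is the best one valid for the whole parameter class. Corollary 4.1 shows that the cubic bound above is sharp within the other conditions of [9].

The convergence proof uses a quadratic energy, in the spirit of [7, 12], with weights that depend on the future values of $\beta_k$. The idea that an accumulated direction carries an accumulated inequality is familiar from deflected subgradient methods [4]. For the counterexample we first prescribe an orbit and then interpolate convex functions along it, a strategy used for the heavy-ball method in [8]; see also [16].

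Section 2 collects elementary facts. Section 3 proves convergence, Section 4 gives the counterexample and an application, and Section 5 concludes.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. If $\mathcal D$ is a nonempty closed convex set, then $P_{\mathcal D}$ is nonexpansive and
$$\langle x-P_{\mathcal D}x,\,u-P_{\mathcal D}x\rangle\le0\qquad(u\in\mathcal D).\tag{2.1}$$
Continuous convex functions are subdifferentiable and weakly lower semicontinuous. See [2] for these facts. The subgradient inequality gives $\mathcal C\subseteq\mathcal C^k$ and $\mathcal Q\subseteq\mathcal Q^k$.

Put $H^k=\mathcal F^{-1}(\mathcal Q^k)$ and
$$G_k(x)=\frac{f_k(x)}{\|\nabla f_k(x)\|^2}\nabla f_k(x),$$
with $G_k(x)=0$ when $\nabla f_k(x)=0$. If $\mathcal F^*\zeta^k\neq0$, define
$$\nu^k=\frac{\mathcal F^*\zeta^k}{\|\mathcal F^*\zeta^k\|},\qquad \ell_k(x)=\frac{h(\mathcal Fx^k)}{\|\mathcal F^*\zeta^k\|}+\langle\nu^k,x-x^k\rangle .$$
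Otherwise set $\nu^k=0$ and $\ell_k\equiv0$.

**Lemma 2.1.** *Suppose that $\Omega\ne\emptyset$. Then $\Omega\subseteq H^k=\{\ell_k\le0\}$, and*
$$2G_k(x)=\ell_k(x)_+\nu^k=x-P_{H^k}x,\qquad h(\mathcal Fx^k)\le\|\mathcal F^*\zeta^k\|\,\ell_k(x^k)_+ .$$

*Proof.* Let $A(x)=h(\mathcal Fx^k)+\langle\mathcal F^*\zeta^k,x-x^k\rangle$, so that $H^k=\{A\le0\}\supseteq\Omega$. If $\mathcal F^*\zeta^k=0$, then $A$ is a nonpositive constant and $f_k\equiv0$. Otherwise
$$f_k(x)=\frac{A(x)_+^2}{2\|\zeta^k\|^2},\qquad \nabla f_k(x)=\frac{A(x)_+}{\|\zeta^k\|^2}\mathcal F^*\zeta^k .$$
The assertions follow in both cases. ∎

**Lemma 2.2.** *Let $t_k\in[0,1]$ with $\sum t_k=\infty$. If $\Phi_{k+1}\le(1-t_k)\Phi_k+t_ks$ for all large $k$, then $\limsup\Phi_k\le s$.*

*Proof.* Iterate the inequality $(\Phi_{k+1}-s)_+\le(1-t_k)(\Phi_k-s)_+$. ∎

## 3. Main Result

**Assumptions.**

(A1) The functions $g,h$ are real-valued, continuous and convex, and $\partial g,\partial h$ are bounded on bounded sets.

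(A2) The operator $\mathcal F$ is bounded and linear, and $\Omega\ne\emptyset$.

Fix numbers $b,\kappa$ such that
$$0<b<1,\qquad 0<\kappa<\frac{3-b}2,\qquad\text{and either } b\le\tfrac12\ \text{ or }\ b+\kappa\ge1.\tag{3.1}$$
Define
$$\Gamma=2-\kappa,\qquad K=1+\frac{\kappa b}{1-b},\qquad c_*=\frac{K^2}{2\Gamma},\qquad m=\frac{1+b}{\min\{1,\Gamma\}}\in(1,2),$$
and
$$\rho^*(b,\kappa)=\frac{2(1-b)}{c_*}=\frac{4(2-\kappa)(1-b)^3}{(1-b+\kappa b)^2}.$$

The control parameters are nonnegative, with $\theta_k=0$ for even $k$. We impose the following conditions.

(B1) $\alpha_k,\eta_k<1$, $\ \alpha_k+\eta_k\to0$, and $\sum(\alpha_k+\eta_k)=\infty$.

(B2) $\rho_k\le2$ and $\liminf(\rho_k+\widetilde\rho_k)>0$.

(B3) $\liminf\delta_k>0$ and, for all large $k$,
$$\delta_k\Big(1+\theta_{k+1}+\chi_{k+1}\delta_{k+1}\frac{\theta_{k+1}^2}{1+\theta_{k+1}}\Big)\le\kappa,\qquad\text{where }\chi_k=\frac{\rho_k}{4-m\rho_k}.$$

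(B4) $\beta_k\le b$ for all large $k$, and $\limsup\widetilde\rho_k<\rho^*(b,\kappa)$.

The following method is that of [9]. The products written there as $\varepsilon\rho_k$ and $\beta\beta_k$ are denoted here by $\rho_k$ and $\beta_k$.

**Algorithm 3.1.** Choose $x^0,x^1\in\mathcal H_1$ and set $d^0=-\widetilde\rho_0G_0(x^0)$. For $k\ge1$, form the sets (1.2) and compute:

*Step 1.* $w^k=x^k+\theta_k(x^k-x^{k-1})$.

*Step 2.* $y^k=(1-\eta_k)\big(w^k-\rho_kG_k(x^k)\big)$.

*Step 3.* $d^k=-\widetilde\rho_kG_k(y^k)+\beta_kd^{k-1}$ and $v^k=y^k+d^k$.

*Step 4.* $z^k=P_{\mathcal C^k}[(1-\alpha_k)v^k]$ and $x^{k+1}=(1-\delta_k)w^k+\delta_kz^k$.

We begin with the scalar inequality that produces the constant $\rho^*$.

**Lemma 3.1.** *Assume (3.1). Let $c\ge c_*$, $\beta\in[0,b]$ and $\omega\in[0,K-1]$. Let $a,S,D,D'\ge0$ satisfy $D\le S+\beta D'$, and put*
$$J=c\Big(\frac{S^2}{1-b}+\beta D'^2-D^2\Big).$$
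*Then $J\ge0$ and*
$$\frac{(a+(1+\omega)D)^2}{2\Gamma}\le\frac m2a^2+c_*D^2+\frac{c\,aS}{1-b}+\Big(1+\frac\omega\kappa\Big)(aS+J).\tag{3.2}$$

*Proof.* Put $\sigma=S/(1-b)$, $t=\beta D'/b$ and $X=(D-\sigma)_+$. Then $D\le(1-b)\sigma+bt$ and $\beta D'^2\ge bt^2$. In particular $X\le b|t-\sigma|$, and
$$J\ge c\big[(1-b)\sigma^2+bt^2-((1-b)\sigma+bt)^2\big]=cb(1-b)(t-\sigma)^2\ge c_*\frac{1-b}bX^2 .$$

The left side of (3.2) is convex in $\omega$ and the right side is affine. It therefore suffices to treat the two endpoints. We multiply (3.2) by $2\Gamma$ and use
$$2\Gamma>1+b,\qquad m\Gamma\ge1+b,\qquad D-\sigma\le X\le D.$$

For $\omega=K-1$ we have $1+\omega/\kappa=1/(1-b)$, and it suffices to prove
$$a^2+2KaD-(K^2+2\Gamma)a\sigma-\frac{K^2}bX^2\le m\Gamma a^2.$$
Since $K^2+2\Gamma\ge2K$, the left side is at most $a^2+2KaX-K^2X^2/b\le(1+b)a^2$.

For $\omega=0$ it suffices to prove
$$a^2+2aD-(K^2-1)D^2-\big(K^2+2\Gamma(1-b)\big)a\sigma-K^2\frac{1-b}bX^2\le m\Gamma a^2.\tag{3.3}$$
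We claim that
$$K^2+2\Gamma(1-b)\ge2,\qquad \frac{K^2}{K^2-b}\le m\Gamma.\tag{3.4}$$
Given (3.4), the left side of (3.3) is at most
$$a^2+2aX-\frac{K^2-b}bX^2\le\frac{K^2}{K^2-b}a^2\le m\Gamma a^2.$$

It remains to check (3.4). If $b+\kappa\ge1$, then $K\ge1+b$. Hence $K^2+2\Gamma(1-b)\ge(1+b)^2+1-b^2\ge2$ and $K^2/(K^2-b)\le1+b$. If $b+\kappa<1$, then $b\le1/2$ and $\Gamma>1+b$. The first inequality is then clear, and
$$\frac{K^2}{K^2-b}\le\frac1{1-b}\le(1+b)^2\le m\Gamma.\qquad∎$$

For the rest of the convergence proof, assume (A1), (A2), (3.1) and (B1)–(B4), and fix $u\in\Omega$. Set
$$\mu_k=\rho_k/2,\quad \lambda_k=\widetilde\rho_k/2,\quad \tau_k=\delta_k(1+\theta_{k+1}),\quad \pi_k=\alpha_k+\eta_k-\alpha_k\eta_k .$$
Choose $c>c_*$ and $\underline\delta>0$ such that, for all large $k$,
$$\lambda_k\le\frac{1-b}c,\qquad \underline\delta\le\delta_k\le\tau_k\le\kappa,\qquad\beta_k\le b.$$
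All estimates below concern sufficiently large $k$. The letter $L$ denotes positive constants independent of $k$.

We use the abbreviations
$$a_k=\mu_k\ell_k(x^k)_+,\qquad S_k=\lambda_k\ell_k(y^k)_+,\qquad D_k=\|d^k\|,$$
$$p_k=\|z^k-w^k\|,\qquad e_k=\|w^k-x^k\|.$$
By Lemma 2.1,
$$y^k=(1-\eta_k)(w^k-a_k\nu^k),\qquad d^k=-S_k\nu^k+\beta_kd^{k-1}.\tag{3.5}$$
Since $\theta_k\theta_{k+1}=0$, Steps 1 and 4 give
$$w^{k+1}=w^k+\tau_k(z^k-w^k),\qquad e_{k+1}=\delta_k\theta_{k+1}p_k.\tag{3.6}$$
If $\theta_{k+1}\neq0$, then $\tau_{k+1}=\delta_{k+1}$. Thus (B3) and (3.6) imply
$$\tau_{k+1}\chi_{k+1}e_{k+1}^2\le\tau_k(\kappa-\tau_k)p_k^2.\tag{3.7}$$

**Lemma 3.2.** *With $o_k=\eta_k(\|w^k\|+a_k)$, we have*
$$S_k\langle\nu^k,w^k-u\rangle\ge a_kS_k+\frac{cS_k^2}{1-b}-S_ko_k,\tag{3.8}$$
$$a_k\langle\nu^k,w^k-u\rangle\ge\frac m2a_k^2+\frac{c\,a_kS_k}{1-b}+\Big(1-\frac m2\Big)(a_k-\chi_ke_k)_+^2-\frac{\chi_k}2e_k^2-a_ko_k.\tag{3.9}$$

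*Proof.* Since $\ell_k(u)\le0$, we have $\langle\nu^k,w^k-u\rangle\ge\ell_k(w^k)$. If $S_k>0$, then $\|\nu^k\|=1$ and $\ell_k(y^k)=S_k/\lambda_k$. By (3.5),
$$\ell_k(w^k)\ge\ell_k(y^k)+a_k-o_k\ge a_k+\frac{cS_k}{1-b}-o_k .$$
Multiplying by $S_k$ and by $a_k$ gives (3.8) and (3.9).

If $S_k=0$, then (3.8) is trivial, and so is (3.9) when $a_k=0$. Suppose that $S_k=0<a_k$. Then $\ell_k(w^k)\ge a_k/\mu_k-e_k$. Moreover,
$$\frac1{2\chi_k}=\frac1{\mu_k}-\frac m2\ge1-\frac m2.$$
Hence (3.9) follows from
$$a_k\ell_k(w^k)\ge\frac{a_k^2}{\mu_k}-a_ke_k=\frac m2a_k^2+\frac{(a_k-\chi_ke_k)^2}{2\chi_k}-\frac{\chi_k}2e_k^2.\qquad∎$$

We now define the energy. The weights
$$\omega_k=\sum_{j\ge k}\tau_j\,\beta_k\beta_{k+1}\cdots\beta_j$$
satisfy
$$\omega_k=\beta_k(\tau_k+\omega_{k+1}),\qquad0\le\omega_k\le K-1.\tag{3.10}$$
They occur only in the analysis. Put
$$M_k=\langle d^{k-1},w^k-u\rangle+cD_{k-1}^2,\qquad V_k=\tfrac12\|w^k-u\|^2+\omega_kM_k+\tfrac12\tau_k\chi_ke_k^2,$$
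$$r_k=D_k^2+(a_k-\chi_ke_k)_+^2+\Big(p_k-\frac{a_k+(1+\omega_{k+1})D_k}\Gamma\Big)^2,\qquad R_k=(r_k+r_{k-1})^{1/2}.$$

**Lemma 3.3.** *There is $\epsilon_0>0$ such that*
$$a_k+S_k+D_k+D_{k-1}+p_k+e_k\le LR_k,\tag{3.11}$$
$$V_{k+1}\le V_k-2\epsilon_0r_k-\tau_k\pi_k\langle w^k,w^k-u\rangle+L\pi_kR_k(1+\|w^k-u\|+R_k).\tag{3.12}$$

*Proof.* Note that $\chi_k\le1/(2-m)$. The definition of $r_k$ therefore gives
$$a_k+D_k+p_k\le L(\sqrt{r_k}+e_k).$$
For even $k$ we have $e_k=0$. For odd $k$, (3.6) and the even case give $e_k\le\kappa p_{k-1}\le L\sqrt{r_{k-1}}$. Finally, $S_k\le D_k+D_{k-1}$ by (3.5). This proves (3.11).

To prove (3.12), we omit the index $k$ where no confusion can arise. Write $\omega_+=\omega_{k+1}$, and let $\mathcal E$ denote any quantity bounded above by $L\pi R(1+\|w-u\|+R)$. From (3.6) and (3.7),
$$\tfrac12\|w^{k+1}-u\|^2+\tfrac12\tau_{k+1}\chi_{k+1}e_{k+1}^2\le\tfrac12\|w-u\|^2+\tau\Big[\langle z-w,z-u\rangle-\frac\Gamma2p^2\Big].\tag{3.13}$$

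By (3.5),
$$(1-\alpha)v=w+d-a\nu-\pi w+\pi a\nu-\alpha d.$$
Apply (2.1) with $u\in\mathcal C^k$, and use (3.11) and $\alpha\le\pi$. This gives
$$\langle z-w,z-u\rangle\le\langle d-a\nu,w-u\rangle+(a+D)p-\pi\langle w,w-u\rangle+\mathcal E.\tag{3.14}$$

Let $Z=\langle d,w-u\rangle+cD^2$. Then (3.6) gives $M_{k+1}\le Z+\tau Dp$. Let $J$ be as in Lemma 3.1, with $D'=D_{k-1}$ and $\beta=\beta_k$. By (3.5), (3.8) and $\eta\le\pi$,
$$Z\le\beta_kM_k-aS-J+\mathcal E.$$
Since $aS+J\ge0$ and $\tau\le\kappa$, it follows from (3.10) that
$$(\tau+\omega_+)Z\le\omega_kM_k-\tau\Big(1+\frac{\omega_+}\kappa\Big)(aS+J)+\mathcal E.\tag{3.15}$$

Combining (3.13)–(3.15) with (3.9), we obtain
$$\begin{aligned}
V_{k+1}-V_k\le\tau\Big[&(a+(1+\omega_+)D)p-\frac\Gamma2p^2-\frac m2a^2-cD^2-\frac{c\,aS}{1-b}-\Big(1+\frac{\omega_+}\kappa\Big)(aS+J)\\
&-\Big(1-\frac m2\Big)(a-\chi e)_+^2-\pi\langle w,w-u\rangle\Big]+\mathcal E.
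\end{aligned}$$
Complete the square in $p$ and apply Lemma 3.1. The first line inside the bracket is then at most
$$-\frac\Gamma2\Big(p-\frac{a+(1+\omega_+)D}\Gamma\Big)^2-(c-c_*)D^2.$$
Thus (3.12) holds with $2\epsilon_0=\underline\delta\min\{\Gamma/2,\ c-c_*,\ 1-m/2\}$. ∎

**Proposition 3.1.** *Let $\Phi_k=V_k+\epsilon_0r_{k-1}$. There is $\epsilon_1>0$ such that, for all large $k$,*
$$\Phi_k\ge\tfrac14\|w^k-u\|^2+\epsilon_0r_{k-1},\tag{3.16}$$
$$\Phi_{k+1}\le(1-\epsilon_1\tau_k\pi_k)\Phi_k+\tau_k\pi_k\big(\langle-u,w^k-u\rangle+L\pi_k\big)-\frac{\epsilon_0}2R_k^2.\tag{3.17}$$
*Moreover, $\{\Phi_k\}$ is bounded.*

*Proof.* Since $\Gamma<2$, we have $\omega_k\le K-1\le K^2/4\le c$. Consequently,
$$\omega_kM_k\ge-\tfrac14\|w^k-u\|^2+\omega_k(c-\omega_k)D_{k-1}^2\ge-\tfrac14\|w^k-u\|^2,$$
which proves (3.16). By (3.11), we also have
$$\Phi_k\le L(\|w^k-u\|^2+R_k^2).\tag{3.18}$$

Because $\pi_k\to0$, Young's inequality bounds the last term of (3.12), for large $k$, by
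$$\frac{\epsilon_0}4R_k^2+L\pi_k^2(1+\|w^k-u\|^2).$$
Using $\tau_k\ge\underline\delta$ and $-\langle w^k,w^k-u\rangle=-\|w^k-u\|^2+\langle-u,w^k-u\rangle$, we get
$$\Phi_{k+1}\le\Phi_k-\frac{3\epsilon_0}4R_k^2-\frac{\tau_k\pi_k}2\|w^k-u\|^2+\tau_k\pi_k\big(\langle-u,w^k-u\rangle+L\pi_k\big).$$
Eventually $\tau_k\pi_k/2\le\epsilon_0/4$, so (3.18) gives (3.17).

Finally, by (3.16),
$$\langle-u,w^k-u\rangle\le2\|u\|\sqrt{\Phi_k}\le\frac{\epsilon_1}2\Phi_k+\frac{2\|u\|^2}{\epsilon_1}.$$
Substituting this into (3.17) shows that $\Phi_{k+1}\le\max\{\Phi_k,L\}$ for large $k$. ∎

**Theorem 3.1.** *Assume (A1), (A2), (3.1) and (B1)–(B4). For all starting points and all choices of subgradients, the sequence $\{x^k\}$ generated by Algorithm 3.1 converges strongly to $P_\Omega(0)$, and $d^k\to0$.*

*Proof.* Take $u=P_\Omega(0)$. By Proposition 3.1 and (3.11), all the sequences of the algorithm are bounded. By (A1), so are $\{\xi^k\}$ and $\{\zeta^k\}$.

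We first show that, along any subsequence on which $R_k\to0$,
$$\limsup\langle-u,w^k-u\rangle\le0.\tag{3.19}$$
Along such a subsequence, (3.5) and (3.11) show that $x^k-w^k$, $y^k-w^k$ and $z^k-w^k$ tend to zero. Since $\ell_k$ is $1$-Lipschitz,
$$(\mu_k+\lambda_k)\ell_k(x^k)_+\le a_k+S_k+\lambda_k\|x^k-y^k\|\to0.$$
Condition (B2) and Lemma 2.1 give $\limsup h(\mathcal Fx^k)\le0$. Since $z^k\in\mathcal C^k$, we also have
$$g(x^k)\le\|\xi^k\|\,\|x^k-z^k\|\to0.$$
By weak lower semicontinuity, every weak cluster point of this subsequence of $\{w^k\}$ belongs to $\Omega$. Now (2.1) gives (3.19).

Fix $s>0$. We claim that, for all large $k$,
$$\tau_k\pi_k\big(\langle-u,w^k-u\rangle+L\pi_k\big)-\frac{\epsilon_0}2R_k^2\le s\,\epsilon_1\tau_k\pi_k.\tag{3.20}$$
If this fails along a subsequence, then on that subsequence $R_k^2=O(\pi_k)\to0$ and $\langle-u,w^k-u\rangle+L\pi_k>s\epsilon_1$. This contradicts (3.19).

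Since $\pi_k\ge(\alpha_k+\eta_k)/2$, the series $\sum\tau_k\pi_k$ diverges. By (3.17), (3.20) and Lemma 2.2, $\limsup\Phi_k\le s$. As $s$ is arbitrary, $\Phi_k\to0$. Then (3.16) gives $w^k\to u$ and $r_k\to0$, and (3.11) gives $x^k-w^k\to0$ and $d^k\to0$. ∎

For comparison, we record the conditions of [9] in our notation.

(C1) $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

(C2) $\eta_k\in(0,1)$ and $\eta_k/\alpha_k\to0$.

(C3) $\delta_k\in(0,1)$ and $\liminf\delta_k>0$.

(C4) $0<\theta_k<\dfrac{1-\delta_{k-1}}{\delta_{k-1}(1+\delta_k)}$ for odd $k$.

(C5), (C6) The sequences $\{\rho_k\}$ and $\{\widetilde\rho_k\}$ lie in compact subsets of $(0,2)$ and $(0,4)$, respectively.

The remaining condition of [9] implies $\beta_k<1/2$ and $\beta_k\le\alpha_k^2$.

**Corollary 3.1.** *Assume (A1), (A2) and (C1)–(C6). Let $\bar\beta,\bar\rho,\bar\theta$ be the upper limits of $\beta_k,\widetilde\rho_k,\theta_k$. Then $x^k\to P_\Omega(0)$ in each of the following cases:*

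(i) $\bar\rho<4(1-\bar\beta)^3$ *and* $\bar\beta<1/(1+\bar\theta)$;

(ii) $\bar\rho<4(1-\bar\beta)^3$, *and* $\theta_k\le1$, $\beta_k\le1/2$ *for all* $k$.

*In particular, the conclusion holds whenever $\beta_k\to0$.*

*Proof.* In either case we can choose $b\in(0,1)$ such that $\bar\rho<4(1-b)^3$ and, for large $k$,
$$\beta_k\le b,\qquad \frac{\theta_k}{1+\theta_k}\le1-b.$$
Take $\kappa=1$. Then (3.1), (B1), (B2) and (B4) hold, and $\chi_k\le1/(1-b)$. The left side of the inequality in (B3) is at most $\delta_k(1+\theta_{k+1}+\delta_{k+1}\theta_{k+1})$, which is less than $1$ by (C3) and (C4). So Theorem 3.1 applies.

The last assertion follows from (i), because $\bar\rho<4$ by (C6) and $\bar\theta<\infty$ by (C3) and (C4). ∎

**Remark 3.1.** No regularity of $\{\beta_k\}$ was used. It may be computed from the iterates by any conjugate gradient formula, truncated to $[0,b]$. Condition (C2) is unnecessary, and either anchor alone suffices.

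Inertia beyond (C4) is also allowed. For example, take $\delta_k=1/2$, $\widetilde\rho_k=2$, $\beta_k\le0.1$, and $\theta_k=1$ for odd $k$. Then (B3) and (B4) hold with $(b,\kappa)=(0.1,1.25)$ for all $\rho_k\in[0,2]$, whereas (C4) requires $\theta_k<2/3$.

## 4. Sharpness and Application

**Theorem 4.1.** *Let $0<b<1$, $1-b\le\kappa<(3-b)/2$ and $\widetilde\rho>\rho^*(b,\kappa)$. There is $\delta\in(0,\kappa)$ such that the following holds for every sufficiently small $\epsilon>0$. Set*
$$\beta_k\equiv b,\qquad\widetilde\rho_k\equiv\widetilde\rho,\qquad\delta_k\equiv\delta,$$
*and prescribe any sequences $\alpha_k,\eta_k,\rho_k,\theta_k\in[0,\epsilon]$, with $\theta_k=0$ for even $k$. Then (B2) and (B3) hold. Moreover, there are Lipschitz convex functions $g,h$ on $L^2(\mathbb R)$ and starting points $x^0,x^1$ such that, with $\mathcal F=I$, the origin is an interior point of $\Omega$ and*
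$$\|x^k\|\ge(1+\epsilon)^k\qquad(k\ge1).$$
*All the subgradients used by the algorithm along this orbit are unique.*

*Proof.* We first construct an orbit of constant norm for $\epsilon=0$. We then perturb it and interpolate $g$ and $h$. Put $\lambda=\widetilde\rho/2$.

**Step 1. Choice of constants.** Consider
$$E(\delta,D)=-\frac{1-b}\lambda D^2+\Big(1+\frac{\delta b}{1-b}\Big)\frac D\delta-\frac{2-\delta}{2\delta^2}.$$
Take $D=\Gamma/(\kappa K)$. Since $K\ge1+b\ge\Gamma$, we have $D\le1/\kappa$. The assumption on $\widetilde\rho$ gives
$$E(\kappa,D)=\frac\Gamma{\kappa^2}\Big(\frac12-\frac{(1-b)\Gamma}{\lambda K^2}\Big)>0.$$
Choose $\delta<\kappa$ so close to $\kappa$ that $E(\delta,D)>0$. Then $0<D<1/\delta$. Condition (B2) is clear, and (B3) holds for small $\epsilon$.

For $\gamma\in\mathbb R$, put
$$A_\infty=\frac{(1-b)^2D^2}\lambda-\frac{1+b}2D-(1-b)\gamma,\qquad B_\infty=\Big(\frac1\delta-D\Big)\Big(\frac1\delta-\frac12\Big)+\gamma .$$
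Direct calculation gives $A_\infty/(1-b)+B_\infty=-E(\delta,D)<0$. We can therefore fix $\gamma$ so that $A_\infty<0$ and $B_\infty<0$.

**Step 2. A travelling orbit.** Take an even smooth function $\varphi\ge0$ with support $[-T,T]$ such that $\varphi'<0$ on $(0,T)$ and $\|\varphi\|=\|\varphi'\|=1$. A rescaled standard bump function has these properties. For an integer $N\ge2$ and $k\in\mathbb Z$, define
$$\bar w^k=N\varphi(\cdot-k/N),\qquad\Delta^k=\bar w^{k+1}-\bar w^k,\qquad \bar z^k=\bar w^k+\Delta^k/\delta,$$
$$\bar d^k=D\Delta^k-\gamma N^{-2}\bar w^k,\qquad\bar s^k=\bar d^k-b\bar d^{k-1},\qquad\bar n^k=\bar z^k-\bar w^k-\bar d^k.$$
Define also the affine functions
$$\bar A_k(x)=\|\bar s^k\|^2/\lambda-\langle\bar s^k,x-\bar w^k\rangle,\qquad\bar B_k(x)=\langle\bar n^k,\bar z^k-x\rangle.$$
Increasing $k$ by one translates all these objects by $1/N$.

As $N\to\infty$, we have $\Delta^j=-\varphi'+O(1/N)$ in norm for each fixed $j$. Since all $\bar w^k$ have norm $N$,
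$$\langle\Delta^0,\bar w^0\rangle=-\tfrac12\|\Delta^0\|^2\to-\tfrac12,\qquad\langle\Delta^{-1},\bar w^0\rangle\to\tfrac12.$$
It follows that $\bar A_0(0)\to A_\infty$ and $\bar B_0(0)\to B_\infty$.

Let $\bar\Lambda$ be either $\bar A_0$ or $\bar B_0$, and write $\bar\Lambda(x)=\bar\Lambda(0)-\langle\psi,x\rangle$. In both cases
$$\psi=-\psi_*\varphi'+N^{-1}\psi_N,\qquad\bar\Lambda(\bar w^0)\to\Lambda_*>0,$$
where $\{\psi_N\}$ is bounded in $L^2(\mathbb R)$ and $\psi_N$ is supported in $[-T-1/N,T+1/N]$. The constants are
$$(\psi_*,\Lambda_*)=\Big((1-b)D,\ \frac{(1-b)^2D^2}\lambda\Big)\quad\text{or}\quad(\psi_*,\Lambda_*)=\Big(\frac1\delta-D,\ \frac1\delta\Big(\frac1\delta-D\Big)\Big),$$
respectively. Put $q=\exp(-\psi_*/\Lambda_*)\in(0,1)$, which depends on the case. We claim that, for all large $N$,
$$\bar\Lambda(\bar w^i)<q^i\bar\Lambda(\bar w^0)\qquad\text{for every }i\in\mathbb Z\setminus\{0\}.\tag{4.1}$$

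For $i<0$, we have $\bar\Lambda(\bar w^i)\le(1+|i|\varsigma_N)\bar\Lambda(\bar w^0)$, where
$$\varsigma_N=\frac{\|\psi\|\,\|\Delta^0\|}{\bar\Lambda(\bar w^0)}\to\frac{\psi_*}{\Lambda_*}<q^{-1}-1.$$
Bernoulli's inequality gives (4.1) simultaneously for all $i<0$.

Suppose that (4.1) fails for some $i=i_N\ge1$ along a sequence $N\to\infty$. For each fixed $i\ge1$,
$$\bar\Lambda(\bar w^i)\to\Lambda_*-i\psi_*<q^i\Lambda_* .$$
Hence $i_N\to\infty$. Passing to a subsequence, assume that $t_N=i_N/N\to t_*\in[0,\infty]$. We have
$$\langle\psi,\bar w^{i_N}\rangle=N\psi_*\Theta(t_N)+\langle\psi_N,\varphi(\cdot-t_N)\rangle,\tag{4.2}$$
where
$$\Theta(t)=\langle-\varphi',\varphi(\cdot-t)\rangle=\int_0^T-\varphi'(s)\big[\varphi(s-t)-\varphi(s+t)\big]\,ds.$$
This function is nonnegative on $[0,\infty)$ and positive on $(0,2T)$, with $\Theta(0)=0$ and $\Theta'(0)=1$.

If $t_*<2T$, then $N\Theta(t_N)=i_N\Theta(t_N)/t_N\to\infty$, while the last term in (4.2) stays bounded. If $t_*\ge2T$, the first term is nonnegative, and the last tends to zero by the location of the supports. In either case
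$$\limsup\bar\Lambda(\bar w^{i_N})\le\lim\bar\Lambda(0)<0.$$
This contradicts the failure of (4.1), and the claim is proved.

Fix $N$ so large that $\bar d^0\neq0$ and, in both cases, (4.1) holds and $\bar\Lambda(0)<0<\bar\Lambda(\bar w^0)$.

**Step 3. The perturbed orbit.** Set $x^0=-M\bar d^0$ and
$$A_0(x)=\|\bar d^0\|^2/\lambda-\langle\bar d^0,x-x^0\rangle.$$
Fix $M$ so large that $A_0(0)\le-1$ and $A_0(\bar w^j)\le-1$ for all $j$. This is possible because $\{\bar w^j\}$ is bounded. With $H^0=\{A_0\le0\}$, we have
$$d^0:=\lambda(P_{H^0}x^0-x^0)=\bar d^0.$$

Let $r=1+\epsilon$. For $k\ge1$, prescribe
$$w^k=r^k\bar w^k,\qquad x^k=\frac{w^k+\theta_kx^{k-1}}{1+\theta_k},\qquad A_k(x)=\bar A_k(r^{-k}x),\qquad H^k=\{A_k\le0\}.$$
Define $y^k,d^k,v^k$ by Steps 2 and 3 of the algorithm, with $G_k=\frac12(I-P_{H^k})$. Finally, put
$$z^k=w^k+\frac{x^{k+1}-w^k}\delta,\qquad n^k=z^k-(1-\alpha_k)v^k,\qquad B_k(x)=r^{-2k}\langle n^k,z^k-x\rangle.$$
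Then $z^k$ is the projection of $(1-\alpha_k)v^k$ onto $\{B_k\le0\}$. Thus all the equations of Algorithm 3.1 hold, provided that we can realize
$$\mathcal Q^k=\{A_k\le0\}\quad(k\ge0),\qquad\mathcal C^k=\{B_k\le0\}\quad(k\ge1).\tag{4.3}$$

The following $O(\epsilon)$ estimates are uniform in $k\ge1$ and in the prescribed parameter sequences. The definitions give
$$r^{-k}x^k=\bar w^k+O(\epsilon),\qquad r^{-k}y^k=\bar w^k+O(\epsilon).$$
The projection of $\bar w^k$ onto $\{\bar A_k\le0\}$ is $\bar w^k+\bar s^k/\lambda$. By nonexpansiveness,
$$\|r^{-k}d^k-\bar d^k\|\le b\,\|r^{-(k-1)}d^{k-1}-\bar d^{k-1}\|+O(\epsilon).$$
Since $b<1$ and $d^0=\bar d^0$, we obtain
$$r^{-k}d^k=\bar d^k+O(\epsilon),\qquad r^{-k}z^k=\bar z^k+O(\epsilon),\qquad r^{-k}n^k=\bar n^k+O(\epsilon).$$
In particular, $\|x^k\|\ge r^k(N-O(\epsilon))\ge r^k$ for small $\epsilon$.

Let $\Lambda_k$ denote $A_k$ or $B_k$ for $k\ge1$, with the corresponding $\bar\Lambda$ and $q$. The preceding estimates give constants $c_0,c_1>0$, independent of small $\epsilon$, such that
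$$\Lambda_k(x^k)\ge c_0,\qquad\Lambda_k(0)\le-c_0,\qquad\|\nabla\Lambda_k\|\le c_1,\qquad|\Lambda_k(x^j)|\le c_1\quad(1\le j\le k).\tag{4.4}$$
We claim that, for small $\epsilon$,
$$\Lambda_k(x^j)<q^{j-k}\Lambda_k(x^k)\qquad(j,k\ge1,\ j\ne k).\tag{4.5}$$
Fix an integer $i_0\ge2TN+2$ with $c_0q^{-i_0}>c_1$, and distinguish three ranges.

- If $j<k-i_0$, then (4.5) follows from (4.4).
- If $|j-k|\le i_0$, then $\Lambda_k(x^j)=\bar\Lambda(\bar w^{j-k})+O(\epsilon)$ uniformly. So (4.5) follows from finitely many of the strict inequalities (4.1).
- If $j>k+i_0$, then $\Lambda_k(x^j)=\Lambda_k(0)<0$. Indeed, $\nabla\Lambda_k$ is supported in $(-\infty,T+(k+1)/N]$, and $x^j$ is supported in $[-T+(j-1)/N,\infty)$.

Similarly, $A_0(x^j)<0$ for all $j\ge1$ and small $\epsilon$. This follows by continuity for $j\le i_0$, and from the supports for $j>i_0$.

**Step 4. Interpolation.** In each of the two cases, define
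$$\Psi(x)=\sup_{k\ge1}\ q^k\frac{\Lambda_k(x)}{\Lambda_k(x^k)}.$$
By (4.4), $\Psi$ is finite, convex and Lipschitz, and it is nonpositive on a ball about the origin. At $x^j$, the $j$th term equals $q^j$. Every other term is smaller by (4.5), and the terms tend to zero as $k\to\infty$ by (4.4). The terms have a common Lipschitz constant, so $\Psi$ equals its $j$th term in a neighbourhood of $x^j$.

Write $\Psi_A$ and $\Psi_B$ for the two resulting functions, and set
$$g=\Psi_B,\qquad h=\max\{\Psi_A,M'A_0\},$$
where $M'>0$ satisfies $M'A_0(x^0)>\Psi_A(x^0)$. Near $x^k$, the function $h$ is a positive multiple of $A_k$ for $k\ge0$, and $g$ is a positive multiple of $B_k$ for $k\ge1$. Hence the subgradients at these points are unique, and (4.3) holds. Both functions are nonpositive near the origin. By Lemma 2.1, the constructed sequence is the orbit of Algorithm 3.1. ∎

**Corollary 4.1.** *Let $0<b<1$ and $4(1-b)^3<\widetilde\rho<4$. There are parameters satisfying (C1)–(C6), with $\beta_k\equiv b$, $\widetilde\rho_k\equiv\widetilde\rho$ and arbitrarily small inertia, and a problem satisfying (A1) and (A2), for which Algorithm 3.1 has an unbounded orbit.*

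*Proof.* Apply Theorem 4.1 with $\kappa=1$. Take $\rho_k=\epsilon$, $\alpha_k=\epsilon/(k+1)$, $\eta_k=\alpha_k^2$, and $\theta_k=\epsilon$ for odd $k$. Since $\delta<1$, condition (C4) holds for small $\epsilon$. ∎

**Example 4.1 (Unrelaxed direction).** Let $\widetilde\rho_k\equiv2$, so that the new part of $d^k$ is $P_{H^k}y^k-y^k$. Assume (A1), (A2), (C1)–(C5) and $\theta_k\le1$. By Corollary 3.1, strong convergence holds whenever
$$\limsup\beta_k<1-2^{-1/3}\approx0.206.$$
By Corollary 4.1, it can fail for every constant $\beta_k\equiv b\in(1-2^{-1/3},1)$.

**Example 4.2 (Elastic net parameters).** The elastic net experiment of [9] uses $\rho_k=1.9$, $\widetilde\rho_k=3.999$, $\delta_k=1/2$, and $\theta_k=1/2$ for odd $k$. Its memory coefficient is $0.5(100k+1)^{-2}<5\cdot10^{-5}$.

Take $(b,\kappa)=(0.06,0.8)$. Then $\chi_k<1$, the left side of the inequality in (B3) is less than $0.792$, and $\rho^*(b,\kappa)>4.08$. Whenever that problem is consistent, Theorem 3.1 therefore gives convergence to its minimum-norm solution for every sequence $\beta_k\in[0,0.06]$, with all other parameters unchanged. This is a consequence of the theorem; we report no numerical experiment.

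## 5. Conclusion

The conjugate gradient parameter in Algorithm 3.1 need not tend to zero. Under (A1), (A2), (3.1) and (B1)–(B3), strong convergence to the minimum-norm solution holds for all $\beta_k\in[0,b]$ if $\limsup\widetilde\rho_k<\rho^*(b,\kappa)$. For $b+\kappa\ge1$, no larger constant works. In particular, the threshold for $\kappa=1$ is $4(1-b)^3$.

This sharpness concerns the whole parameter class in infinite dimensions. The counterexample uses small $\rho_k$ and $\theta_k$, and a larger step may be safe for particular values of these parameters. We have not decided the case of equality in (B4), or the optimal constant when $b+\kappa<1$. We also make no claim that memory improves the worst-case rate of convergence.
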